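# How Much Bias Can a Definition of "Hot" Produce? A Budget for the Law of Small Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller and Sanjurjo (2018) showed that in i.i.d. Bernoulli trials the proportion of successes after a streak of successes is biased. We determine how far the effect can be pushed by replacing the streak with any list of patterns, finite or infinite. Let $b_n$ be the bias in $n$ trials, with the error counted as zero when no trial is selected. We prove that $\sum_n |b_n|/n$ is less than an explicit constant depending only on the success probability, and that this constant is best possible. For a fair coin it is $\pi/8+(\ln 2)/4\approx.566$, whereas the supremum over streaks is $(\ln 2)/2\approx.347$. We then allow any time-invariant rule that consults the infinite past. Such a rule can keep the size of the bias above a positive nonincreasing sequence $a_n$ for all large $n$ if and only if $\sum_n a_n/n<\infty$.

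## 1 Introduction

Jill has learned that if she flips a fair coin a fixed number of times, and keeps only the flips that come right after a head, she should expect fewer than half of the kept flips to be heads. She would like to make the effect worse. She may draw up any list of patterns, even an infinite one, and keep a flip whenever the flips before it end in a pattern on her list. For each list she plots the size of the bias against the logarithm of the number of flips. The curve changes a great deal from list to list. Yet the area under it is always less than
$$\frac{\pi}{8}+\frac{\ln 2}{4}=.5659\ldots,$$
and she can come as close to this number as she likes.

We prove this for i.i.d. trials with any probability of success. Precisely, let $b_n$ be the expected error of Jill's proportion after $n$ flips, with the error counted as zero if she has kept nothing. By the area, or *total bias*, we mean $\sum_n|b_n|/n$. Each doubling of the sequence length then receives about the same weight, so a rule gains nothing merely by postponing its bias to longer sequences. Table 1 summarizes the results for a fair coin.

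**Table 1.** *Total bias for a fair coin. The first row sums the closed form in Theorem 2 of Miller and Sanjurjo (2018). The other rows are proved below.*

| Flips that are kept | Total bias |
|---|---|
| Those after one head | $(1-\ln2)/2\approx .153$ |
| Those after $k$ heads, supremum over $k$ | $(\ln 2)/2\approx .347$ |
| Those after a listed pattern, supremum over lists | $\pi/8+(\ln2)/4\approx .566$ |
| Those chosen by any time-invariant function of the infinite past | at most $10$ |

The lists that approach the bound describe a natural notion of being hot. A player becomes hot by hitting $k$ shots in a row, and stays hot until her percentage since that streak drops below her probability of success.

The last row of the table limits how long the bias can last. In Section 3 we show that this is the only limit on a monotone rate of decay. A time-invariant definition of "hot" can have a bias of at least $1/(\ln n)^{1.01}$ in magnitude for all large $n$. None can have a bias of at least $1/\ln n$ for all large $n$.

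Earlier work studies one sequence length at a time, or one streak length as $n\to\infty$. Miller and Sanjurjo (2018; henceforth MS) established the sign of the bias for streaks and used it to overturn the conclusions of Gilovich, Vallone, and Tversky (1985). They gave a closed form for $k=1$, which was rederived by Rinott and Bar-Hillel (2015) and Janisch (2024). Ritzwoller and Romano (2022) obtained the leading term $p(1-p^{-k})/n$ for fixed $k$. For general adaptive sampling, Nie et al. (2018) gave conditions for a negative bias, and Shin, Ramdas, and Rinaldo (2019) bounded the bias in terms of an effective sample size. To our knowledge, no earlier result gives a bound across sequence lengths that is uniform over selection rules.

The problem is also related to the game of Chow and Robbins (1965), in which one stops flipping so as to maximize the expected proportion of heads. Stopping as soon as heads lead yields $\pi/4$; see Propp (2026) for the history, and Bruss and Paindaveine (2025) for biased coins. Our extremal rule repeats the mirror image of that strategy. Three classical ideas enter the proof of the upper bound: Kac's (1954) formula for the expected maximum of a random walk, the use of such maxima in optimal stopping (Darling, Liggett, and Taylor 1972), and the "new better than used" property from reliability theory (Barlow and Proschan 1975).

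## 2 The Total Selection Bias

Let $X_1,X_2,\dots$ be independent Bernoulli trials with probability of success $0<p<1$, and let $q:=1-p$. A selection rule uses the trials before $t$ to decide whether trial $t$ is selected ($I_t=1$) or not ($I_t=0$). Write
$$N_n:=\sum_{t=1}^n I_t,\qquad S_n:=\sum_{t=1}^n I_t(X_t-p).$$
When $N_n\ge1$, the proportion of successes on the selected trials is $\hat P_n=p+S_n/N_n$. With $E[Z;C]:=E[Z\mathbf 1_C]$, define
$$\beta_n:=E[\hat P_n-p\mid N_n\ge1],\qquad b_n:=E[\hat P_n-p\,;\,N_n\ge1],\qquad B:=\sum_{n\ge1}\frac{|b_n|}{n}.$$
MS study the conditional bias $\beta_n$. The quantity $b_n=\mathbb P(N_n\ge1)\beta_n$ discounts it at lengths where there is rarely a proportion to report.

Let $W$ be a nonempty set of nonempty finite binary words. The *pattern rule* with list $W$ selects trial $t$ if and only if $X_1\cdots X_{t-1}$ ends with a word in $W$. The *streak rule* of MS has $W=\{1^k\}$. The list may be infinite, and its words may overlap in any way.

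Let $\bar X_m$ be the ordinary proportion of successes in $m$ trials, and define
$$\Lambda(p):=\frac12\sum_{m\ge1}\frac{E|\bar X_m-p|}{m}.$$
The series converges because $E|\bar X_m-p|\le\sqrt{pq/m}$.

**Theorem 1.** *For i.i.d. Bernoulli trials with $0<p<1$, every pattern rule satisfies $B<\Lambda(p)$. For a fair coin, $\Lambda(1/2)=\pi/8+(\ln2)/4$.*

**Outline of Proof:** The proof is in Appendix A.2. Since $1/N=\int_0^1z^{N-1}dz$, it is enough to control $E[S_nz^{N_n}]$. Let each selected trial sound an alarm with probability $1-z$, and let $K$ be the time of the first alarm. The expected maximum of $S_t$ before the alarm is a number $\mu(z)$ that does not depend on the rule. A pattern rule has one further property: forgetting the past can only delay the alarm. From these two facts we obtain
$$|E[S_nz^{N_n}]|\le\mu(z)\,\mathbb P(K\le n<K+K'),$$
where $K'$ is an independent copy of $K$. The forgetting property also shows that these probabilities, weighted by $1/n$, sum to less than one. Integrating over $z$ gives $\Lambda(p)$.

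### 2.1 Attaining the bound

The *hot spell rule* of order $k$ is the pattern rule whose list consists of all words $1^kv$ such that every nonempty initial segment of $v$ has a proportion of successes of at least $p$. The word $v$ may be empty. Call a rule *monotone* if changing a failure into a success never causes a selected trial to be dropped. Streak rules and hot spell rules are monotone.

**Theorem 2.** *Consider i.i.d. Bernoulli trials with $0<p<1$.*

*(i) The total bias of the hot spell rule of order $k$ tends to $\Lambda(p)$ as $k\to\infty$. Moreover, $\Lambda(p)$ is the supremum of $B$ even among monotone rules with finite lists.*

*(ii) The total bias of the streak rule is less than $q\ln(1/q)$ for every $k$, and tends to $q\ln(1/q)$ as $k\to\infty$.*

**Outline of Proof:** Both rules alternate between waiting for a streak and selecting a block of consecutive trials. In Appendix A.3 we use this to compute the generating function of $E[S_nz^{N_n}]$ exactly. For large $k$ the waiting times are nearly exponential, and the limit depends only on how a block ends. Ending it the first time the player falls behind gives exactly $\mu(z)$, for every $z$ at once.

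For a fair coin, long streaks therefore use about 61 percent of the available total. For rare successes they use very little of it. Indeed, exchanging successes and failures gives $\Lambda(p)=\Lambda(q)\ge p\ln(1/p)$, while $q\ln(1/q)\le p$.

### 2.2 Other statistics

The same argument applies when $S_n$ is scaled in other ways. Let $R_m:=\sum_{i=1}^m(X_i-p)$.

**Corollary 1.** *Let $h(m)=\int_{(0,1)}z^m\,\nu(dz)$, where $\nu$ is a nonnegative measure with $h(1)<\infty$. For i.i.d. Bernoulli trials with $0<p<1$,*
$$\sup_{W}\ \sum_{n\ge1}\frac{\big|E[S_nh(N_n);N_n\ge1]\big|}{n}=\sum_{m\ge1}\frac{h(m)\,E|R_m|}{2m}.$$

The choice $h(m)=1/(m+c)$, with $c>0$, gives the sharp bound for the posterior mean under a Beta$(cp,cq)$ prior. This estimator is defined even when nothing is selected. The choice $h(m)=(pqm)^{-1/2}$ gives the usual $z$-statistic, and in that case the series diverges. So the total bias of the estimate is bounded uniformly over lists, but that of the test statistic is not.

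MS observe that a forecaster who chooses when to predict can beat chance in her expected success rate. Theorem 1 limits her advantage. Suppose that the coin is fair, that she forecasts on the trials selected by a pattern rule, and that she bases each forecast on the past in any way. Her scores on the selected trials are again i.i.d. fair coin flips, and this is all that the proof requires of the selected outcomes. Suppose she is credited with $1/2$ when she makes no forecast, and is evaluated over a length $n\in[n_1,n_2]$ drawn with probability proportional to $1/n$. Her expected success rate then exceeds $1/2$ by less than $.566/\ln(n_2/n_1)$.

## 3 Application to the Persistence of the Bias

For a fixed pattern rule the bias is $O(n^{-1/2})$. To see this, count the occurrences of one listed word in disjoint blocks. This shows that $N_n\ge cn$ for some $c>0$, except with exponentially small probability, while $E|S_n|\le\sqrt{pqn}$.

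A pattern rule, however, never lets the distant past count against a player. A fan might well demand a longer streak from someone who has had a bad slump. To allow for this, let the i.i.d. trials be indexed by $t\in\mathbb Z$. A *time-invariant rule* is any rule of the form
$$I_t=f(X_{t-1},X_{t-2},\dots),$$
with $f$ measurable and $\mathbb P(I_t=1)>0$. The sample still consists of the selected trials among $1,\dots,n$.

### 3.1 A bound for every time-invariant rule

By the ergodic theorem $\hat P_n\to p$ almost surely. That theorem provides no universal rate (Krengel 1978), so one might expect that the bias could be kept above any sequence tending to zero. It cannot, and neither can the mean absolute error.

**Theorem 3.** *For i.i.d. Bernoulli trials with $0<p<1$, every time-invariant rule satisfies*
$$B\le\sum_{n\ge1}\frac{E\big[|\hat P_n-p|\,;\,N_n\ge1\big]}{n}\le20\sqrt{pq}.$$

**Outline of Proof:** While $N_n$ lies between $m$ and $2m$, the error is of order $m^{-1/2}$. In Appendix B.1 we show that stationarity keeps this phase short on the logarithmic scale, uniformly in $m$ and in the rule. We then sum over $m=1,2,4,\dots$.

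The theorem also covers the comparison used in the hot hand literature. Take any time-invariant definitions of "hot" and "cold." By the triangle inequality, the corresponding sum for the absolute difference between the two shooting percentages, on the event that both are defined, is at most $40\sqrt{pq}$.

### 3.2 The slowest possible decay

**Theorem 4.** *Consider i.i.d. Bernoulli trials with $0<p<1$, and let $a_1\ge a_2\ge\cdots>0$. There is a time-invariant rule with $|\beta_n|\ge a_n$ for all sufficiently large $n$ if and only if*
$$\sum_{n\ge1}\frac{a_n}{n}<\infty.$$
*When the series converges, the rule can be chosen to be monotone and to satisfy $\beta_n\le b_n\le-a_n$ for all sufficiently large $n$. Given $\varepsilon>0$, it can also be chosen so that $\mathbb P(I_t\ne X_{t-1})<\varepsilon$.*

**Outline of Proof:** Necessity follows from Theorem 3. For sufficiency, in Appendix B.2 we select the trials that follow a success, except that after a long slump we require a long streak for a while. We tune the slump lengths so that, with probability of order $a_n$, a sample of length $n$ falls entirely within such a period and contains just one qualifying streak.

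Thus a rule can agree with "the previous shot was a hit" on 99.9 percent of trials and still have a bias that exceeds $1/(\ln n)^{1.01}$ in magnitude for all large $n$. The bias of the unmodified rule is of order $1/n$.

## 4 Conclusion

In i.i.d. trials, a change in the definition of "hot" can move the selection bias to other sequence lengths, but it can add only a bounded amount to the total. For pattern rules we have found the exact bound, together with rules that approach it. For general time-invariant rules we have found exactly which monotone rates the bias can stay above. We have not determined the best constant in Theorem 3, and our results do not address shooters whose outcomes are dependent.

## A Appendix: Section 2 Proofs

### A.1 Preliminaries

We use two classical results.

*Optional skipping* (Doob 1936). Suppose that terms of an i.i.d. sequence are selected on the basis of earlier terms, and that infinitely many are selected almost surely. Then the terms selected after any fixed time $n$ are i.i.d. with the original law, and are independent of the terms up to time $n$.

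*Kac's formula* (Kac 1954; see also Spitzer 1956). A random walk with i.i.d. integrable steps and $R_0=0$ satisfies $E\max_{0\le i\le j}R_i=\sum_{m=1}^jE[R_m^+]/m$.

Fix $z\in(0,1)$, and let $\kappa$ be independent of the trials with $\mathbb P(\kappa\ge m)=z^m$ for $m\ge0$. Our walk has mean zero, so Kac's formula gives
$$E\max_{0\le i\le\kappa}R_i=E\max_{0\le i\le\kappa}(-R_i)=\sum_{m\ge1}\frac{z^mE|R_m|}{2m}=:\mu(z).\tag{1}$$
Put $G_n(z):=E[S_nz^{N_n}]$. Because $S_n=0$ when $N_n=0$,
$$b_n=\int_0^1G_n(z)\frac{dz}{z},\qquad\Lambda(p)=\int_0^1\mu(z)\frac{dz}{z}.\tag{2}$$

**Lemma 1.** *Let $K$ be a random variable with values in $\{1,2,\dots\}$ such that $\mathbb P(K>a+b)\le\mathbb P(K>a)\mathbb P(K>b)$ for all integers $a,b\ge0$. Let $L(x):=E[x^K]$, and let $K'$ be an independent copy of $K$. Then*
$$\frac{L(x)(1-L(x))}{1-x}\le xL'(x)\quad(0<x<1),\qquad\sum_{n\ge1}\frac{\mathbb P(K\le n<K+K')}{n}\le1.$$
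*Both inequalities are strict if $\mathbb P(K=1)=0$.*

**Proof:** Let $\Gamma(x):=\sum_{n\ge0}\mathbb P(K>n)x^n$, so that $L=1-(1-x)\Gamma$. By hypothesis, the coefficient of $x^n$ in $\Gamma^2$ is at least $(n+1)\mathbb P(K>n)$. Hence $\Gamma^2\ge\Gamma+x\Gamma'$, and
$$xL'=x\Gamma-(1-x)x\Gamma'\ \ge\ x\Gamma-(1-x)(\Gamma^2-\Gamma)=\Gamma L.$$
This is the first inequality. Next, $\sum_nx^n\mathbb P(K\le n<K+K')=L(1-L)/(1-x)$. Dividing by $x$ and integrating over $(0,1)$ bounds the sum in the lemma by $\int_0^1L'(x)\,dx=1$.

If $\mathbb P(K=1)=0$, let $n\ge2$ be the least integer with $\mathbb P(K>n)<1$. The hypothesis is strict for $a=1$ and $b=n-1$, so $\Gamma^2>\Gamma+x\Gamma'$ on $(0,1)$. ∎

### A.2 Proof of Theorem 1

**Proposition 1.** *For every pattern rule and every $z\in(0,1)$, $\ \sum_{n\ge1}|G_n(z)|/n<\mu(z)$.*

**Proof:** Let $D_1,D_2,\dots$ be i.i.d. Bernoulli variables with $\mathbb P(D_t=1)=1-z$, independent of the trials. Let $\mathcal F_t$ be generated by $(X_s,D_s)_{s\le t}$, and define
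$$K:=\min\{t:I_t=D_t=1\},\qquad F(n):=\mathbb P(K\le n).$$
Every listed word occurs infinitely often almost surely, so infinitely many trials are selected and $K$ is finite. Trial 1 is never selected, so $K\ge2$. Given the trials, $K>n$ has probability $z^{N_n}$. Therefore $G_n(z)=E[S_n;K>n]$. We write $\mu$ for $\mu(z)$.

*Step 1: forgetting the past.* For $t\ge0$, let $K^{(t)}$ be the value of $K$ computed from the shifted sequence $(X_{t+s},D_{t+s})_{s\ge1}$. It is independent of $\mathcal F_t$ and has the law of $K$. If the shortened history ends with a listed word, then so does the full history. Thus $K\le t+K^{(t)}$, and
$$\mathbb P(K\le n\mid\mathcal F_t)\ge F(n-t)\qquad(0\le t\le n).\tag{3}$$
Also $\{K>a+b\}\subseteq\{K>a\}\cap\{K^{(a)}>b\}$, so $K$ satisfies the hypothesis of Lemma 1.

*Step 2: the maximum before the alarm.* With $S_0=0$, define
$$M_n:=\max\{S_t:0\le t\le n,\ t<K\},\qquad M:=\max\{S_t:0\le t<K\}.$$
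The sequence $M_n$ is adapted and nondecreasing, and $M_0=0$. On $\{K\le n\}$ we have $M=M_n$.

On $\{K>n\}$, put $M':=\max_{n\le t<K}(S_t-S_n)\ge0$. Then $M=\max\{M_n,S_n+M'\}$ and $S_n\le M_n$, so
$$S_n+M'\le M\le M_n+M'.$$
Apply optional skipping to the pairs $(X_t,D_t)$. Given $\mathcal F_n$, on $\{K>n\}$, the trials selected after $n$ and before $K$ form an i.i.d. sample of independent size distributed as $\kappa$. By (1), $E[M'\mid\mathcal F_n]=\mu$ on $\{K>n\}$. The case $n=0$ gives $E[M]=\mu$.

Taking expectations in the two bounds on $M$ now yields
$$\mu\ge E[M_n;K\le n]+G_n(z)+\mu(1-F(n)),\qquad\mu\le E[M_n]+\mu(1-F(n)).$$
Equivalently,
$$G_n(z)\le\mu F(n)-E[M_n;K\le n],\tag{4}$$
$$E[M_n]\ge\mu F(n).\tag{5}$$

*Step 3: combining the bounds.* Each increment $M_t-M_{t-1}$ is nonnegative and $\mathcal F_t$-measurable. Using (3), and then (5),
$$\begin{aligned}
E[M_n;K\le n]&\ge\sum_{t=1}^nE[M_t-M_{t-1}]\,F(n-t)\\
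&=\sum_{j=1}^n\mathbb P(K=j)\,E[M_{n-j}]\\
&\ge\mu\sum_{j=1}^n\mathbb P(K=j)\,F(n-j)=\mu\,\mathbb P(K+K'\le n).
\end{aligned}$$
Substituting into (4) gives $G_n(z)\le\mu\,\mathbb P(K\le n<K+K')$. By (1), the same argument applies to $-S_t$ with the same $\mu$. Hence
$$|G_n(z)|\le\mu(z)\,\mathbb P(K\le n<K+K').$$
The strict form of Lemma 1 completes the proof. ∎

The inequality $B<\Lambda(p)$ follows from Proposition 1 and (2).

To evaluate the constant, let $\tau:=\min\{m\ge1:R_m<0\}$, which is finite almost surely. Define
$$\psi(z):=E[z^\tau],\qquad g(z):=E[R_\tau z^\tau].$$
The maximum of $-R_i$ over $0\le i\le\kappa$ is zero if $\kappa<\tau$. If $\kappa\ge\tau$, it equals $-R_\tau$ plus an independent copy of the same maximum, because $\kappa$ is memoryless. Thus $\mu=-g+\psi\mu$, that is,
$$\mu(z)=\frac{-g(z)}{1-\psi(z)}.\tag{6}$$

For $p=1/2$ we have $R_\tau=-1/2$, and conditioning on the first flip gives $\psi=z(1+\psi^2)/2$. Therefore
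$$\mu=\frac{\psi}{2(1-\psi)},\qquad\frac{dz}{z}=\frac{1-\psi^2}{\psi(1+\psi^2)}\,d\psi,$$
and
$$\Lambda(1/2)=\frac12\int_0^1\frac{1+\psi}{1+\psi^2}\,d\psi=\frac\pi8+\frac{\ln2}{4}.\qquad∎$$

### A.3 Proof of Theorem 2

The next lemma restates the idea behind Theorem 1 of MS, in which a single trial is switched. It holds for pattern rules and for time-invariant rules.

**Lemma 2.** *Let $N_n^t$ be the value of $N_n$ after $X_t$ is set to 1. For any function $h$ on the positive integers,*
$$-E[S_nh(N_n);N_n\ge1]=p\sum_{t=1}^nE\big[h(N_n)-h(N_n^t)\,;\,I_t=1,\ X_t=0\big].$$
*If the rule is monotone and $h$ is nonincreasing, then every integrand on the right is nonnegative.*

**Proof:** Condition on all trials other than $t$. These determine $I_t$. On $\{I_t=1\}$, let $N^0$ and $N^1$ be the values of $N_n$ when $X_t=0$ and $X_t=1$. Both are at least 1. The conditional mean of $(X_t-p)h(N_n)$ is $-pq\,(h(N^0)-h(N^1))$, and the conditional probability of $X_t=0$ is $q$. Summing over $t$ gives the identity. For a monotone rule, $N^1\ge N^0$. ∎

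In particular $G_n(z)\le0$ for streak rules and hot spell rules. For these rules, (2) gives
$$B=\int_0^1J_k(z)\frac{dz}{z},\qquad J_k(z):=-\sum_{n\ge1}\frac{G_n(z)}{n}.\tag{7}$$

*Regeneration.* Let $U$ be the trial on which the first streak of $k$ successes is completed. Both rules select none of the trials $1,\dots,U$. They then select the trials $U+1,\dots,U+\tau$, where $\tau$ is a stopping time for the trials after $U$. For the streak rule, $\tau$ is the time of the first failure. For the hot spell rule, it is the first time the centered sum is negative, as in (6).

After trial $U+\tau$ both rules start afresh. For the streak rule this is clear, since that trial is a failure. For the hot spell rule, that trial is also a failure. Suppose an occurrence of a listed word $1^kv$ contained it. The initial streak of that occurrence would end at some $u$ with $U\le u<U+\tau$. The centered sum over $(U,u]$ is nonnegative, and that over $(U,U+\tau]$ is negative. So the centered sum over $(u,U+\tau]$ is negative, which contradicts the condition on $v$.

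For either rule, put $\psi(y):=E[y^\tau]$ and $g(y):=E[R_\tau y^\tau]$. Neither function depends on $k$. The generating function of $U$ is (Feller 1968, Section XIII.7)
$$A(x):=E[x^U]=\frac{p^kx^k(1-px)}{1-x+qp^kx^{k+1}}.\tag{8}$$

**Lemma 3.** *For either rule, and for $x,z\in(0,1)$ and $y:=xz$,*
$$\Phi(x,z):=\sum_{n\ge0}x^nG_n(z)=\frac{A(x)(1-A(x))\,g(y)}{(1-A(x)\psi(y))^2}\cdot\frac{x-y}{(1-x)(1-y)}.$$

**Proof:** Let $Q:=\sum_{n\ge0}x^nE[z^{N_n}]$, and write $A,\psi,g$ for $A(x),\psi(y),g(y)$. Split each sum according to whether $n<U$, $U\le n<U+\tau$, or $n\ge U+\tau$. This gives
$$Q=\frac{1-A}{1-x}+A\,\frac{1-\psi}{1-y}+A\psi Q,$$
$$\Phi=A\sum_{j\ge0}y^jE[R_j;\tau>j]+AgQ+A\psi\Phi.$$
Optional stopping at $\min\{\tau,j\}$ shows that $E[R_j;\tau>j]=-E[R_\tau;\tau\le j]$. So the sum over $j$ equals $-g/(1-y)$. The two equations become
$$(1-A\psi)\Big(Q-\frac1{1-y}\Big)=(1-A)\Big(\frac1{1-x}-\frac1{1-y}\Big),$$
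$$(1-A\psi)\,\Phi=Ag\Big(Q-\frac1{1-y}\Big).$$
Eliminating $Q$ gives the formula. ∎

*The limit.* We have $J_k(z)=-\int_0^1\Phi(x,z)\,dx/x$, with a nonnegative integrand. Substitute $x=1-sqp^k$, so that $|dx|/(1-x)=ds/s$. Fix $s>0$ and let $k\to\infty$. Then $x\to1$, $x^k\to1$, and $y\to z$, and (8) gives $A(x)\to1/(1+s)$. By Fatou's lemma,
$$\liminf_{k\to\infty}J_k(z)\ge\int_0^\infty\frac{-g(z)}{(1+s-\psi(z))^2}\,ds=\frac{-g(z)}{1-\psi(z)}.\tag{9}$$

*Part (i).* For the hot spell rule, the right side of (9) is $\mu(z)$, by (6). Fatou's lemma in (7) gives $\liminf_kB\ge\Lambda(p)$, and Theorem 1 then gives convergence.

Now fix $k$ and delete from the list all words longer than $\ell\ge k$. The resulting rule is monotone, has a finite list, and has the same $b_n$ for $n\le\ell+1$. Letting $\ell\to\infty$ and then $k\to\infty$ proves the second assertion.

*Part (ii).* For the streak rule, $\mathbb P(\tau=m)=qp^{m-1}$ and $R_\tau=q\tau-1$. Hence
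$$\psi(y)=\frac{qy}{1-py},\qquad g(y)=-\frac{pq\,y(1-y)}{(1-py)^2},$$
and
$$\int_0^1\frac{-g(y)}{1-\psi(y)}\frac{dy}{y}=\int_0^1\frac{pq}{1-py}\,dy=q\ln(1/q).$$
By (7), (9), and Fatou's lemma, $\liminf_kB\ge q\ln(1/q)$.

For the upper bound, change variables from $z$ to $y=xz$ in the double integral for $B$:
$$B=\int_0^1\frac{-g(y)}{y}\int_y^1\frac{A(x)(1-A(x))}{x(1-x)(1-A(x)\psi(y))^2}\cdot\frac{x-y}{1-y}\,dx\,dy.$$
The waiting time $U$ satisfies the hypothesis of Lemma 1, since a sequence with no streak has none in either of two consecutive blocks. Also $(x-y)/(1-y)<1$. So the inner integral is less than
$$\int_0^1\frac{A'(x)}{(1-A(x)\psi(y))^2}\,dx=\frac1{1-\psi(y)}.$$
Thus $B<q\ln(1/q)$ for every $k$. ∎

### A.4 Proof of Corollary 1

We have $E[S_nh(N_n);N_n\ge1]=\int G_n(z)\,\nu(dz)$. Fubini's theorem applies because $|S_n|z^{N_n}\le nz$. By Proposition 1, the supremum is at most $\int\mu\,d\nu$, which is the stated series.

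For hot spell rules $G_n\le0$, so the sum over $n$ equals $\int J_k\,d\nu$. By (6), (9), and Fatou's lemma, its lower limit is at least $\int\mu\,d\nu$.

The two examples in the text correspond to $\nu(dz)=z^{c-1}dz$ and $\nu(dz)=dz/\big(z\sqrt{\pi pq\ln(1/z)}\big)$. In the second the series diverges, because $E|R_m|\sim\sqrt{2pqm/\pi}$. ∎

## B Appendix: Section 3 Proofs

### B.1 Proof of Theorem 3

Let $T_1<T_2<\cdots$ be the selected trials among $t\ge1$, and put $T_0:=0$. By the ergodic theorem, $T_i/i\to1/\mathbb P(I_1=1)$ almost surely.

**Lemma 4.** *For every $m\ge1$ and $x>0$, $\ \mathbb P(T_{2m}-T_m>xT_m)\le2/x$.*

**Proof:** Let $E_s$ be the event in question for the sequence shifted by $s\ge0$ trials. Suppose that $T_{(c-1)m}\le s<T_{cm}$, where $c\ge1$. The $m$th selected trial after $s$ comes no earlier than $T_{cm}$, and the $2m$th comes no later than $T_{(c+2)m}$. Therefore $E_s$ implies
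$$T_{cm}-s<\frac{T_{(c+2)m}-T_{cm}}{x}.$$
The left side is a positive integer. So for each $c$, the number of such $s$ for which $E_s$ occurs is at most the right side. Summing over $c\le C$ gives
$$\#\{0\le s<T_{Cm}:E_s\text{ occurs}\}\le\frac{2T_{(C+2)m}}{x}.$$
Divide by $T_{Cm}$ and let $C\to\infty$. By the ergodic theorem, the left side tends to $\mathbb P(E_0)$ and the right side to $2/x$. ∎

Let $H_m:=\sum_{n=T_m}^{T_{2m}-1}1/n$. By the convexity of $1/x$,
$$H_m\le\ln\frac{T_{2m}-1/2}{T_m-1/2}\le\ln\Big(1+2\,\frac{T_{2m}-T_m}{T_m}\Big).$$
For $y\ge\ln5$, Lemma 4 gives $\mathbb P(H_m>y)\le4/(e^y-1)\le5e^{-y}$. Thus $H_m$ is stochastically smaller than $\ln5$ plus a standard exponential variable, and
$$E[H_m^2]\le(1+\ln5)^2+1<(2.8)^2.$$

By optional skipping, the outcomes $Y_i:=X_{T_i}$ are i.i.d. Bernoulli with mean $p$. Their averages $\bar Y_i$ form a reverse martingale. By Doob's $L^2$ inequality, $V_m:=\sup_{i\ge m}|\bar Y_i-p|$ satisfies $E[V_m^2]\le4pq/m$.

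For $T_m\le n<T_{2m}$ we have $|\hat P_n-p|\le V_m$. These intervals, for $m=1,2,4,\dots$, partition the set of $n$ with $N_n\ge1$. By the Cauchy–Schwarz inequality,
$$\sum_{n\ge1}\frac{E[|\hat P_n-p|;N_n\ge1]}{n}\le\sum_{j\ge0}E[V_{2^j}H_{2^j}]\le5.6\sqrt{pq}\sum_{j\ge0}2^{-j/2}<20\sqrt{pq}.\qquad∎$$

### B.2 Proof of Theorem 4

*Necessity.* Since $\mathbb P(N_n\ge1)\ge\mathbb P(I_1=1)>0$, Theorem 3 gives $\sum_n|\beta_n|/n\le20\sqrt{pq}/\mathbb P(I_1=1)<\infty$.

*Construction of the rule.* Suppose that $\sum_na_n/n<\infty$. Fix an integer $r\ge1/q$, which is at least 2, and put
$$n_j:=r^j,\qquad\delta_j:=\frac{32r}{p^5q^2}\,a_{n_j}.$$
The $\delta_j$ are nonincreasing, and they are summable by Cauchy condensation. Define integers $\ell_j$ and $k_j$ by
$$\delta_j\le n_jq^{\ell_j}<\delta_j/q,\qquad p^2/4<n_{j+1}p^{k_j}\le p/4.\tag{10}$$
We have $n_{j+1}q^{\ell_j+1}\ge n_jq^{\ell_j}\ge\delta_j\ge\delta_{j+1}$, so $\ell_{j+1}\ge\ell_j+1$. The $k_j$ are positive and nondecreasing, and $k_j=O(j)$. Choose $j_0$ so that $\ell_{j_0}\ge1$ and $(2r/q)\sum_{j\ge j_0}\delta_j<\min\{\varepsilon,p\}$.

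Below, a *run* is any block of consecutive equal outcomes, not necessarily maximal. For $j\ge j_0$, say that *level $j$ is active at $t$* if a run of $\ell_j$ failures ends at some trial in $[t-2n_{j+1},t-1]$. Select trial $t$ if and only if

- $X_{t-1}=1$, and
- for every level $j$ that is active at $t$, the $k_j$ trials just before $t$ are all successes.

This rule is a fixed function of the past. It is monotone, because changing a failure into a success can neither activate a level nor break a streak. Level $j$ is active with probability at most $2n_{j+1}q^{\ell_j}<2r\delta_j/q$. Hence $\mathbb P(I_t\ne X_{t-1})<\min\{\varepsilon,p\}$, and in particular $\mathbb P(I_t=1)>0$.

*A family of events.* Let $n_j\le n<n_{j+1}$, with $j$ large. For integers $-n_j\le u\le-1$ and $k_j+2\le t\le n-1$, let $C_{u,t}$ be the event that
$$X_{u-\ell_j}\cdots X_{u+1}=1\,0^{\ell_j}\,1\qquad\text{and}\qquad X_{t-k_j-1}\cdots X_t=0\,1^{k_j}\,0.$$
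The two blocks are disjoint, so $\mathbb P(C_{u,t})=p^2q^2q^{\ell_j}p^{k_j}$. Let $E_{u,t}$ be the part of $C_{u,t}$ on which none of the following occurs:

(a) a run of $\ell_j$ failures ends in $[-n_j,-1]$ at a trial other than $u$;

(b) for some $i>j$, a run of $\ell_i$ failures ends in $[1-2n_{i+1},n-1]$;

(c) a run of $k_j$ successes ends in $[0,n-1]$ at a trial other than $t-1$.

Condition on $C_{u,t}$. Each candidate run in (a), (b), or (c) either conflicts with a prescribed outcome or contains at most one prescribed trial. For (b), this uses $\ell_i>\ell_j$. By a union bound and (10),
$$\begin{aligned}
1-\mathbb P(E_{u,t}\mid C_{u,t})&\le n_jq^{\ell_j-1}+\sum_{i>j}3n_{i+1}q^{\ell_i-1}+n\,p^{k_j-1}\\
&\le\frac{3r}{q^2}\sum_{i\ge j}\delta_i+\frac14.
\end{aligned}$$
This is at most $1/2$ for large $j$.

*The lower bound.* On $E_{u,t}$, level $j$ is active at every trial in $[1,n]$, because $n-u<2n_{j+1}$. By (b), no higher level is active there. Lower levels require streaks no longer than $k_j$. So a trial in $[1,n]$ is selected exactly when it follows $k_j$ successes. By (c), only trial $t$ is selected, and $N_n=1$.

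If $X_t$ is changed to 1, then no level becomes active, and trial $t+1\le n$ is selected as well. Hence $N_n^t\ge2$, and $1/N_n-1/N_n^t\ge1/2$ on $E_{u,t}$.

For fixed $t$, the events $E_{u,t}$ are disjoint, by (a). There are $n_j$ values of $u$, and for large $j$ there are at least $n_j/2$ values of $t$. Apply Lemma 2 with $h(m)=1/m$, and discard the nonnegative contributions from outside these events. Using (10),
$$-b_n\ \ge\ \frac p2\sum_{u,t}\mathbb P(E_{u,t})\ \ge\ \frac{p^3q^2}{8}\,(n_jq^{\ell_j})(n_jp^{k_j})\ \ge\ \frac{p^5q^2}{32r}\,\delta_j\ =\ a_{n_j}\ \ge\ a_n.$$
Finally, $\beta_n=b_n/\mathbb P(N_n\ge1)\le b_n\le-a_n$. ∎
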